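# Attainable Logarithmic Regret Bounds for Undiscounted Reinforcement Learning in Irreducible MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite MDPs in which every policy is irreducible, Auer and Ortner bounded the expected regret of UCRL at every time $T$ by a multiple of $T_M\kappa_M^2\Delta^{-2}\log T$. Here $T_M$ is the largest mean passage time of any policy, $\kappa_M$ is a condition number, and $\Delta$ is the gap in average reward. We characterize the polynomially growing bounds of this kind that can be achieved without knowing these parameters, up to factors polynomial in the numbers of states and actions and in $\log(T_M/\Delta)$. In particular, $T_M$ can be replaced by $T_M^{1/3}$, and by no smaller power. The lower bounds need only two states. They are matched by a new algorithm, for which we do not claim computational efficiency.

## 1 Introduction

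### 1.1 Preliminaries

**Definition 1.** *Let $M$ be an MDP with finite state and action sets $S$ and $A$, each of size at least two, transition probabilities $p(s,a,s')$, and rewards in $[0,1]$ with means $r(s,a)$. As in [1], $M$ is* unichain *if every policy $\pi:S\to A$ induces an irreducible Markov chain. Let $T_{s,s'}$ be the first passage time from $s$ to $s'$, or the return time if $s=s'$. Set*

$$T_M:=\max_{\pi,s,s'}\mathbb E^\pi T_{s,s'},\qquad \kappa_M:=\max_{\pi,\;s'\ne s}\frac{\mathbb E^\pi T_{s',s}}{2\,\mathbb E^\pi T_{s,s}},\qquad D:=\max_{s\neq s'}\min_\pi\mathbb E^\pi T_{s,s'}.$$

The first two are the parameters of [1], where $\kappa_M$ is taken from Cho and Meyer [2]. The third is the *diameter*. All MDPs below are unichain.

Let $\mu_\pi$ and $\rho(\pi)$ be the stationary distribution and the average reward of $\pi$, and let $\rho^*:=\max_\pi\rho(\pi)$. The *gap* $\Delta$ is the smallest positive value of $\rho^*-\rho(\pi)$, or $1$ if there is none. The *regret* is $R_T:=T\rho^*-\sum_{t<T}r_t$.

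The optimality equation [3, Chapter 8] provides a bias function $h^*$ with $\min h^*=0$ such that

$$\phi(s,a):=\rho^*+h^*(s)-r(s,a)-\sum_{s'}p(s,a,s')h^*(s')$$

satisfies $\min_a\phi(s,a)=0$ for every $s$. Put $H:=\max\{1,\max h^*\}$ and $\phi_t:=\phi(s_t,a_t)$. Then $\rho^*-\rho(\pi)=\sum_s\mu_\pi(s)\phi(s,\pi(s))$, and for every bounded stopping time $\zeta$,

$$\mathbb E\sum_{t<\zeta}(\rho^*-r_t)=\mathbb E\sum_{t<\zeta}\phi_t+\mathbb E\big[h^*(s_\zeta)-h^*(s_0)\big].\tag{1}$$

Optional stopping under a fastest policy between two states shows that

$$v(s)\ge\sum_{s'}p(s,a,s')v(s')-1\ \text{ for all }s,a\quad\Longrightarrow\quad\max v-\min v\le D.\tag{2}$$

The parameters are related by

$$H\le D\le T_M,\qquad H\le2|S|\kappa_M.\tag{3}$$

The first inequality is (2) for $h^*$. For the last, take a policy with $\phi(s,\pi(s))\equiv0$ and a state $z$ of mean return time at most $|S|$. Then $\tau:=\max_{s\ne z}\mathbb E^\pi T_{s,z}$ lies in $[1,2|S|\kappa_M]$, and $h^*(s)-h^*(z)\in[-\rho^*\tau,(1-\rho^*)\tau]$ for all $s$.

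**Definition 2.** *A* rate *is a function $F:(0,\infty)^4\to(0,\infty)$ that is nondecreasing in each argument and satisfies $\sup_{\mathbf x}F(2\mathbf x)/F(\mathbf x)<\infty$. It is* attainable *if there are a constant $C$ and an algorithm, given only $S$ and $A$, such that on every unichain MDP, from every initial state and for all $T\ge2$,*

$$\mathbb E R_T\le\big(2|S||A|\log_2(2T_M/\Delta)\big)^C\,F(T_M,\kappa_M,D,1/\Delta)\,\log T.$$

Throughout, *const* denotes an absolute constant.

### 1.2 Discussion

The leading term in Theorem 2 of Auer and Ortner [1] is $|A||S|^5T_M\kappa_M^2\Delta^{-2}\log T$. They stress that the bound holds at every time and that UCRL needs no knowledge of its parameters. We ask how small a bound with these two properties can be.

Our Theorem 2 describes all attainable rates. For products of nonnegative powers, it says that

$$T_M^{\alpha}\,\kappa_M^{\beta}\,D^{\lambda}\,\Delta^{-\nu}\ \text{ is attainable}\quad\Longleftrightarrow\quad\nu\ge1\ \text{ and }\ \lambda+\alpha(1+\beta)\ge1.$$

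Next to $\kappa_M^2$, the best power of $T_M$ is therefore $1/3$. The characterization is unchanged when $\kappa_M$ is replaced by the bias span $H$. For $\kappa_M$ the lower bound needs MDPs with several optimal policies, while for $H$ it does not (Remark 2).

Auer and Ortner also ask whether the slowest policy in the definition of $T_M$ can be replaced by the fastest. Jaksch, Ortner and Auer [4] proved the bound $O(D^2|S|^2|A|\Delta^{-1}\log T)$, plus a term depending on how slowly policies approach their average reward. Our result separates the two parameters. Every positive power of $T_M$ suffices together with a suitable power of $\kappa_M$, but no power of $D$ below one does. To our knowledge, all earlier logarithmic bounds for this setting that hold at every time, are polynomial in the parameters, and need no prior knowledge grow at least linearly in $D$ or $T_M$.

Asymptotic results do not reveal this trade-off. The coefficient of $\log T$ found by Burnetas and Katehakis [5] can be bounded through the bias span and the gaps, without $T_M$ [6, 7].

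The closest lower bound is due to Fruit, Pirotta and Lazaric [8]. They use two states to show that logarithmic regret on weakly communicating MDPs is incompatible with learning in polynomial time. Proposition 2 adapts their idea of a state that is hard to reach. In a unichain MDP every policy eventually discovers that state, and our main work is to show that the obstruction which survives this is tight. Other costs of an unknown span were found by Zamir, Zurek and Chen [9], for the lower order terms of $\sqrt T$ bounds, and by Hira et al. [10], for Markovian bandits with hidden states.

Our algorithm limits the span of an optimistic bias function, an idea from REGAL [11] and SCAL [12]. Doubling the limit was proposed in [11], and limits that grow with time appear in [9, 10]. The new ingredients are a soft limit, which reports how much optimism it may have removed, and a doubling rule based on that report. The variance calculation follows a familiar pattern (see [9]), and our treatment of small errors is related to the clipping of [13].

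Sections 2 and 3 give the algorithm and its regret bound. Section 4 gives the lower bounds and the characterization.

## 2 The P-UCRL Algorithm

The algorithm P-UCRL (patient UCRL) maintains a *cap* $B\in\{1,2,4,\dots\}$. It is specified by a *patience function* $\psi$ with values $\psi(B)\ge1$. Roughly, $\psi(B)$ is the loss it will risk before doubling $B$.

The algorithm restarts in *epochs* of lengths $N_0:=2^{|S|}|A|$ and $N_{i+1}:=N_i^2$. Consider an epoch of length $N$, and set

$$\iota:=\lceil20\log N\rceil,\qquad W:=|S||A|\iota.$$

After receiving $r_t$, the algorithm draws a bit $y_t$ with mean $r_t$. Let $q(s,a)$ be the law of the *outcome* $(y_t,s_{t+1})$ of action $a$ in state $s$. For laws on outcomes, write $\mathrm{hel}(q,q'):=\frac12\sum(\sqrt q-\sqrt{q'})^2\le1$.

For a visited pair, let $n(s,a)$ be the largest power of two not exceeding its number of visits. Let $\hat q(s,a)$ be the empirical law of its first $n(s,a)$ outcomes, and put

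$$Q(s,a):=\Big\{q':\mathrm{hel}(q',\hat q(s,a))\le\frac{\iota}{4n(s,a)}\Big\},\qquad\eta(s,a):=\min\Big\{1,\frac{\iota}{n(s,a)}\Big\}.$$

For an unvisited pair, $Q(s,a)$ contains all laws and $\eta(s,a):=1$. Since $\sqrt{\mathrm{hel}}$ is a metric, any two members of $Q(s,a)$ satisfy $\mathrm{hel}\le\eta(s,a)$. The optimistic Bellman operator is

$$\mathcal Lh(s):=\max_a\max_{q'\in Q(s,a)}\sum_{y,s'}q'(y,s')\big(y+h(s')\big).$$

Let $\chi(x)$ equal $0$ for $x\le B$ and $1$ for $x\ge2B$, and be linear in between. The algorithm acts greedily for a function $h:S\to[0,4B+1]$ with $\min h=0$ that satisfies, for some number $g$,

$$\mathcal Lh(s)=h(s)+g+\delta\,\chi(h(s))\quad\text{for all }s,\qquad\delta:=(\max h-4B)_+.\tag{4}$$

Thus states of large optimistic bias pay a penalty $\delta\in[0,1]$. The *weight* of the solution is

$$w:=\frac{\delta}{\log_2^3(2B/\delta)}\in[0,1],\qquad\text{with }w:=0\text{ if }\delta=0.$$

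A positive penalty may mean that the cap is too small. It may also come from a rarely seen state whose bias is overestimated. To tell these cases apart, the algorithm counts *descents*, which are passages from $\{h>4B\}$ to $\{h\le2B\}$. An overestimate cannot survive many descents. Figure 1 gives the details.

> **At the start of an epoch:** discard all observations and set $B:=1$, $G:=0$.
>
> **For** each round, until the epoch is over:
>
> 1. Compute the sets $Q(s,a)$ and a solution of (4). Let $\pi(s)$ attain the maximum in $\mathcal Lh(s)$. No descent is in progress.
> 2. **Repeat** the following at the current step $t$:
>    - If no descent is in progress and $h(s_t)>4B$, begin a descent.
>    - Play $a_t:=\pi(s_t)$, record the outcome, and add $w/\psi(B)$ to $G$.
>    - If a descent is in progress and $h(s_{t+1})\le2B$, it is *completed*. Add $w$ to $G$.
>
>    **until** the visit count of the pair just played is a power of two, or $G\ge c_0W$.
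> 3. If $G\ge c_0W$, set $B:=2B$ and $G:=0$.

Figure 1: The P-UCRL algorithm. The constant $c_0:=2\cdot10^7$ is not optimized.

**Remark 1.** *Equation (4) always has a solution.* For $h\in[0,4B+1]^S$, define $\delta$ as in (4), and put $v:=\mathcal Lh-\delta\chi(h)$ and $g:=\min v$. The map $h\mapsto\min\{v-g,4B+1\}$ is continuous, so it has a fixed point by Brouwer's theorem. At a minimizer $s$ of $v$, the fixed point has $h(s)=0$, whence $g=\mathcal Lh(s)\ge0$. At a state with $h(s)=4B+1$ the penalty equals $1$, whence $v(s)-g\le4B+1$. So the truncation has no effect, and (4) holds.

## 3 Analysis of P-UCRL

### 3.1 Optimism under a Cap

We consider one epoch and count time from its start.

**Lemma 1.** *With probability at least $1-1/N$, we have $q(s,a)\in Q(s,a)$ for all pairs throughout the epoch.*

*Proof.* By [14, Theorem I.3], the empirical law $\hat q$ of $n$ independent draws from a law $q$ on $k$ points satisfies $\mathbb E\exp(\frac n2\mathrm{KL}(\hat q\|q))\le2^{k-1}$. Since $\mathrm{KL}\ge2\,\mathrm{hel}$, a given pair fails at a given $n$ with probability at most $4^{|S|}e^{-\iota/4}\le N^{-3}$. There are at most $N$ pairs and $N$ values of $n$. ∎

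**Lemma 2.** *Suppose $q(s,a)\in Q(s,a)$ for all pairs. Then every solution of (4) satisfies $g+\delta\ge\rho^*$ and $\max h\le D$. If $B\ge H$, it also satisfies $g\ge\rho^*$.*

*Proof.* Let $s$ minimize $u:=h-h^*$. Then $\mathcal Lh(s)\ge\mathcal Lh^*(s)+u(s)\ge\rho^*+h(s)$, so $g+\delta\chi(h(s))\ge\rho^*$. Since $\min h=0$, we have $u(s)\le0$ and hence $h(s)\le H$. So $\chi(h(s))=0$ if $B\ge H$. This proves both lower bounds.

Evaluating (4) at a maximizer of $h$ gives $g+\delta\le1$. Therefore $h\ge\mathcal Lh-1$, and (2) applies. ∎

Fix a number of steps, at most $N$. Let $\zeta$ be the smaller of this number and the first time at which a confidence set misses the true law. We cut the process off at $\zeta$.

A *stage* consists of the steps with a given cap. It is *reached* if it begins before $\zeta$. The counter $G$ grows only when $4B<\max h\le D$, so every reached stage has $B\le D$. A stage has at most $1+|S||A|(1+\log_2N)\le W$ rounds.

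Until Section 3.3.3 we fix a reached stage and condition on the history at its start. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on the history up to $s_t$. The quantities $h,g,\delta,w$ and $u=h-h^*$ always belong to the round containing step $t$. Define the *estimation error*

$$e_t:=\mathcal Lh(s_t)-\mathbb E_t[y_t+h(s_{t+1})]\ge0.$$

By (4) and the definition of $\phi$,

$$u(s_t)-\mathbb E_tu(s_{t+1})=e_t-\phi_t-\big(g+\delta\chi(h(s_t))-\rho^*\big).\tag{5}$$

### 3.2 The Accumulated Estimation Error

The next lemma will control both the descents and the suboptimal actions. Put $K:=\max\{B,H\}$ and $c_1:=5\cdot10^4$.

**Lemma 3.** *Let $J$ be a set of steps of the stage such that the event $t\in J$ is determined by the history up to $s_t$. Suppose $J$ is a disjoint union of intervals, each inside one round, whose expected number is at most $m$. Then for every $\gamma\in(0,1]$,*

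$$\mathbb E\sum_{t\in J}e_t\le\gamma\,\mathbb E|J|+\frac{Km}{2}+c_1W\Big(\frac H\gamma+K\Big)\log_2\frac{2K}{\gamma}.$$

*Proof.* Write $\eta_t:=\eta(s_t,a_t)$ and

$$\mathcal E:=\mathbb E\sum_Je_t,\quad\ell:=\mathbb E|J|,\quad X:=\mathbb E\sum_J\eta_t,\quad V:=\mathbb E\sum_J\mathrm{Var}_t\big(y_t+h(s_{t+1})\big).$$

Both $y+h(s')$ and $u$ range over intervals of length at most $6K$. Let $q$ be the true law at step $t$, and $\tilde q$ the law attaining $\mathcal Lh(s_t)$. Integrate the $q$-centered version of $y+h(s')$ against

$$\tilde q-q=(\sqrt{\tilde q}-\sqrt q)^2+2\sqrt q\,(\sqrt{\tilde q}-\sqrt q).$$

The Cauchy–Schwarz inequality gives $e_t\le12K\eta_t+3\sqrt{\eta_t\mathrm{Var}_t(y_t+h(s_{t+1}))}$, and then

$$\mathcal E\le12KX+3\sqrt{XV}.\tag{6}$$

To bound $V$, let $v:S\to[0,R]$ be fixed within each round, with $v(s_t)-\mathbb E_tv(s_{t+1})\le z_t$ for some $z_t\ge0$. Then

$$\mathrm{Var}_t\,v(s_{t+1})\le\mathbb E_tv(s_{t+1})^2-v(s_t)^2+2Rz_t.$$

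Telescoping on each interval gives $\mathbb E\sum_J\mathrm{Var}_t\,v(s_{t+1})\le mR^2+2R\,\mathbb E\sum_Jz_t$. We use this twice:

- For $v=H-h^*$, take $R=H$ and $z_t=1$.
- For $v=u-\min u$, take $R=6K$ and $z_t=e_t+\mathbf 1\{B<H\}$, as (5) and Lemma 2 allow.

Since $y+h=y+h^*+u$, and since $K=H$ when $B<H$, we obtain

$$V\le3\Big(\frac\ell4+mH^2+2H\ell+36mK^2+12K\mathcal E+12H\ell\Big)\le43H\ell+111K^2m+36K\mathcal E.$$

Substitution in (6) yields

$$\mathcal E\le12KX+20\sqrt{H\ell X}+32K\sqrt{mX}+18\sqrt{K\mathcal EX}.$$

The last three terms are at most $\gamma\ell/4+400HX/\gamma$, $\;Km/4+1024KX$ and $\mathcal E/2+162KX$, respectively. Hence

$$\mathcal E\le\frac{\gamma\ell}2+\frac{Km}2+2400\Big(\frac H\gamma+K\Big)X.\tag{7}$$

It remains to bound $X$. Each pair is played at most $2\iota$ times with $\eta_t=1$. For each power of two $n>\iota$, it is played at most $n$ times with $\eta_t=\iota/n$. Separating the steps with $\eta_t\le\theta$ therefore gives

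$$X\le\theta\ell+W\big(3+\log_2(1/\theta)\big)\qquad\text{for }0<\theta\le1.$$

Choose $\theta:=\gamma^2/(9600K)$. The term $\theta\ell$ contributes at most $\gamma\ell/2$ to (7), and $3+\log_2(1/\theta)\le17\log_2(2K/\gamma)$. ∎

### 3.3 From Stages to Total Regret

A small cap causes regret through lost optimism, and a large cap causes regret through needless exploration. We first show that the doubling rule limits both.

#### 3.3.1 Growth of the Cap

Let $U$ be the sum of $w$ over the steps of the stage, and $Z$ the sum of $w$ over its completed descents. The final value of the counter is $G=U/\psi(B)+Z$.

**Lemma 4.** *In every stage, $\mathbb EU\le2T_M(\mathbb EZ+W)$.*

*Proof.* Only rounds with $\delta>0$ contribute. Split each such round into pieces by cutting after every completed descent. From the start of a piece, the current policy visits a maximizer of $h$ and then a zero of $h$ within $2T_M$ steps in expectation. By then the piece has ended.

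The weight of a piece is known at its start. So $\mathbb EU$ is at most $2T_M$ times the expected total weight of the pieces. Every piece except the last of its round ends with a completed descent, so this total is at most $Z+W$. ∎

**Lemma 5.** *If $B\ge H$, then $\mathbb EZ\le24c_1W$.*

*Proof.* Fix $j\ge1$ and consider the rounds with $2^{-j}<\delta\le2^{1-j}$. Let $J$ consist of the steps in their descents. Let $m_j$ be the expected number of these descents that are completed. At most $W$ are not completed.

Over a completed descent, $u$ falls by at least $2B-H\ge B$. Over any other descent, it rises by at most $1+H\le2B$. On $J$ we have $\chi(h(s_t))=1$, and Lemma 2 gives $g\ge\rho^*$. So the right side of (5) is at most $e_t-2^{-j}$.

Sum (5) over $J$ and apply Lemma 3 with $\gamma=2^{-j}$ and $K=B$. The terms in $\mathbb E|J|$ cancel, leaving

$$Bm_j-2BW\le\frac B2(m_j+W)+c_1WB(2^j+1)(j+1+\log_2B).$$

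Thus $m_j\le7c_1W2^j(j+\log_2B)$. These rounds have $w\le2^{1-j}(j+\log_2B)^{-3}$, so $\mathbb EZ\le14c_1W\sum_jj^{-2}\le24c_1W$. ∎

**Corollary 1.** *(a) In every stage, $\mathbb EU\le6c_0W\min\{T_M,\psi(B)\}$.*

*(b) If $B\ge H$ and $\psi(B)\ge T_M$, the next stage is reached with probability at most $1/4$.*

*Proof.* One step raises $G$ by at most $2$, so $G\le2c_0W$. This bounds both $U/\psi(B)$ and $Z$, and (a) follows with Lemma 4. In case (b), Lemmas 4 and 5 give $\mathbb EG\le3\,\mathbb EZ+2W\le c_0W/4$. Now apply Markov's inequality. ∎

#### 3.3.2 Regret within a Stage

**Proposition 1.** *The expected sum $\Phi$ of $\phi_t$ over the stage satisfies*

$$\Phi\le const\cdot W\log^3\frac{2K}{\Delta}\,\Big(\frac H\Delta+B+\mathbf 1\{B<H\}\min\{T_M,\psi(B)\}\Big).$$

*Proof.* Let $J$ contain, from each round, the first step with $\phi_t>0$ and all later steps. We claim that

$$\Delta\,\mathbb E|J|\le\Phi.\tag{8}$$

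Let $\pi$ be the policy of a round, let $Y:=\{s:\phi(s,\pi(s))>0\}$, and fix $s\in Y$. Obtain $\pi'$ from $\pi$ by switching to actions with $\phi=0$ on $Y\setminus\{s\}$. Then $\rho^*-\rho(\pi')=\mu_{\pi'}(s)\phi(s,\pi(s))$. This is positive by irreducibility, so it is at least $\Delta$. The mean return time to $s$ under $\pi'$ is therefore at most $\phi(s,\pi(s))/\Delta$.

Started at $s$, the two policies agree until the first return to $Y$. Hence the time from a step with $\phi_t>0$ to the next such step, or to the end of the round, has conditional mean at most $\phi_t/\Delta$. These stretches cover $J$, which proves (8).

By (5) and Lemma 2,

$$\phi_t\le e_t+\mathbb E_tu(s_{t+1})-u(s_t)+\delta\,\mathbf 1\{B<H\}.$$

The definition of $w$ gives $\delta\le\Delta/4+w\log_2^3(8B/\Delta)$. Summing over the at most $W$ intervals of $J$, we get

$$\Phi\le\mathbb E\sum_Je_t+6KW+\frac\Delta4\mathbb E|J|+\mathbf 1\{B<H\}\log_2^3(8B/\Delta)\,\mathbb EU.$$

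Apply Lemma 3 with $\gamma=\Delta/4$ and $m=W$, and bound $\mathbb EU$ by Corollary 1(a). By (8), the two terms containing $\mathbb E|J|$ add up to at most $\Phi/2$. Rearranging finishes the proof. ∎

#### 3.3.3 Summing over Stages and Epochs

With $B$ ranging over the powers of two, define

$$B_\psi:=\max\big(\{H\}\cup\{B\le D:\psi(B)<T_M\}\big),\qquad U_\psi:=\max_{B\le H}\min\{T_M,\psi(B)\}.$$

**Theorem 1.** *For every patience function $\psi$, every unichain MDP and all $T\ge2$, P-UCRL satisfies*

$$\mathbb ER_T\le const\cdot|S||A|\,\big(|S|+\log T\big)\,\log^4\frac{2B_\psi}{\Delta}\,\Big(\frac H\Delta+B_\psi+U_\psi\Big).$$

*Proof.* Let $B^*$ be the smallest power of two exceeding $B_\psi$. There are at most $2+\log_2B_\psi$ stages with $B\le B^*$. A reached stage with $B\ge B^*$ has $H\le B\le D$, and hence $\psi(B)\ge T_M$. By Corollary 1(b), the cap $2^iB^*$ is reached with probability at most $4^{-i}$. Summing Proposition 1 over the stages gives

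$$\mathbb E\sum_{t<\zeta}\phi_t\le const\cdot W\log^4\frac{2B_\psi}{\Delta}\,\Big(\frac H\Delta+B_\psi+U_\psi\Big).$$

By (1), the expected regret before $\zeta$ exceeds this by at most $H$. By Lemma 1, the remaining steps contribute at most $1$. These bounds hold for every initial segment of the epoch and every starting state.

Finally, $\log N_i$ doubles from one epoch to the next. So the values of $W$ for the epochs begun before time $T$ sum to at most $const\cdot|S||A|(|S|+\log|A|+\log T)$. The term $\log|A|$ may be dropped, because the theorem is trivial for $T\le|A|$. ∎

For $\psi(B)=B^{1+\beta}$ with $\beta\ge0$, the last factor in Theorem 1 is at most

$$\frac{2H}\Delta+\min\{D,T_M^{1/(1+\beta)}\}+\min\{T_M,H^{1+\beta}\}.$$

Take $\beta=2$, and use $\min\{T_M,H^3\}\le T_M^{1/3}H^2$ together with (3). In the parameters of [1], this gives

$$\mathbb ER_T\le const\cdot\frac{|A|\,T_M^{1/3}\kappa_M^2\,|S|^4}{\Delta}\,\log^4\frac{2T_M}{\Delta}\,\log T.$$

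## 4 Lower Bounds and the Attainable Rates

### 4.1 Two Examples

The MDPs in this section have two actions and states $1,2$, and they start in state $1$. Both lower bounds hold even if the algorithm knows $T$. Note that a two-state chain with mean passage times $x$ and $y$ has mean return times at most $x+y$ and condition number $xy/(2(x+y))\le\frac12\min\{x,y\}$.

**Proposition 2.** *For integers $k\ge1$ and $T\ge3k$, there are unichain MDPs $M_0,M_1$ with $T_M\le8T$, $D\le3k$ and $\Delta\ge1/8$, and with $\kappa_{M_0}\le1$ and $\kappa_{M_1}\le2k$, such that every algorithm has*

$$\mathbb ER_T\ge\frac{k-1}{8}\ \text{ on }M_0\qquad\text{or}\qquad\mathbb ER_T\ge\frac T{24}\ \text{ on }M_1.$$

*Proof.* Put $L:=4T$. The table lists the deterministic reward, followed by the probability of changing state.

| | $M_0$ | $M_1$ |
|---|---|---|
| State 1, action *safe* | $1/2,\ \ 1/L$ | $1/2,\ \ 1/L$ |
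| State 1, action *probe* | $0,\ \ 1/k$ | $0,\ \ 1/k$ |
| State 2, either action | $0,\ \ 1$ | $1,\ \ 1/(3k)$ |

In $M_0$, the average rewards of *safe* and *probe* are $L/(2L+2)$ and $0$. In $M_1$, they are at most $5/8$ and exactly $3/4$. The stated bounds on the parameters follow.

Let $n$ be the number of probes made before step $T$ and before the first visit to state $2$. The MDPs agree in state $1$, so $n$ has the same law in both.

Suppose $\mathbb En>k/4$. In $M_0$ no reward exceeds $1/2$ and probes earn nothing. Hence

$$\mathbb ER_T\ge\frac{\mathbb En}2-\frac{T}{2L+2}\ge\frac{k-1}8.$$

Suppose instead that $\mathbb En\le k/4$. Then state $2$ is visited within $T$ steps with probability at most $T/L+\mathbb En/k\le1/2$. So *safe* is played in state $1$ at least $T/2-k/4\ge T/4$ times in expectation. In $M_1$ we have $h^*(1)=0$ and $h^*(2)=3k/4$, which gives $\phi(1,\textit{safe})=\frac14-\frac{3k}{4L}\ge\frac16$. By (1), $\mathbb ER_T\ge T/24$. ∎

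The second example is the two-state construction of [4]. We include the argument in order to track all four parameters.

**Proposition 3.** *For integers $k,x\ge1$ and every algorithm, there is a unichain MDP with $T_M,\kappa_M,D\le4k$ and $1/\Delta\le24x$ on which $\mathbb ER_T\ge kx/72$ at $T=4kx^2$.*

*Proof.* Put $b:=1/(4k)$ and $\varepsilon:=1/(4x)$. The reward is $0$ in state $1$ and $1$ in state $2$. Every action changes the state with probability $b$, except for one good action in state $1$, which does so with probability $(1+\varepsilon)b$. The two choices of the good action give two MDPs. In both, $\Delta=\varepsilon/(4+2\varepsilon)$ and $h^*(1)=0$, and the other action in state $1$ has $\phi=\varepsilon/(2+\varepsilon)\ge\varepsilon/3$.

Each step contributes at most $2\varepsilon^2b$ to the Kullback–Leibler divergence between the laws of the two histories. The total is at most $1/8$, so by Pinsker's inequality their total variation distance is at most $1/4$.

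In both MDPs, $\mathbb P\{s_{t+1}=1\}\ge b+(1-3b)\mathbb P\{s_t=1\}$, so $\mathbb P\{s_t=1\}\ge1/3$ by induction. At each step, the two probabilities of a suboptimal action therefore sum to at least $1/3-1/4=1/12$. By (1), one of the MDPs has $\mathbb ER_T\ge T\varepsilon/72=kx/72$. ∎

### 4.2 The Characterization

These two examples are the only obstructions. Write $\Lambda_C(z):=(2\log_2(2z))^C$.

**Theorem 2.** *A rate $F$ is attainable if and only if there is $C>0$ such that*

1. *$F(k,k,k,x)\,\Lambda_C(kx)\ge kx$ for all $k,x\ge1$, and*
2. *for all $1\le k\le L$,*
$$F(L,1,k,1)\,\Lambda_C(L)\ge k\qquad\text{or}\qquad F(L,k,k,1)\,\Lambda_C(L)\ge L.$$

*Every attainable rate is attained by P-UCRL with a suitable $\psi$. Both statements remain true if $\kappa_M$ is replaced by $H$ in Definition 2.*

*Proof.* Suppose $F$ is attainable. Condition 1 follows from Proposition 3 applied to $\lceil k\rceil$ and $\lceil x\rceil$. Condition 2 follows from Proposition 2 applied to $\lceil k\rceil+1$ and $T=3(\lceil L\rceil+1)$. Here constant factors in the arguments change $F$ by at most a constant factor, and $\log T$ is absorbed by increasing $C$. The same argument works for $H$, since $H\le4\kappa_M$ on two states.

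Conversely, assume both conditions and write $\Lambda:=\Lambda_C$. Define

$$I_B:=\{L\ge B:F(L,1,B,1)\Lambda(L)<B\},\qquad\psi(B):=\sup(\{B\}\cup I_B).$$

Each $I_B$ is empty or a bounded interval starting at $B$. For a given MDP, put

$$F^*:=F(T_M,H,D,1/\Delta)\,\Lambda(T_M/\Delta).$$

We show that each of the three terms in Theorem 1 is at most $F^*$.

- Condition 1 and (3) give $H/\Delta\le F^*$, and in particular $H\le F^*$.
- If $B\le D$ and $\psi(B)<T_M$, then $T_M\notin I_B$. So $B\le F(T_M,1,B,1)\Lambda(T_M)\le F^*$, and thus $B_\psi\le F^*$.
- Let $B\le H$. Every $L$ with $B\le L<\min\{T_M,\psi(B)\}$ lies in $I_B$, so condition 2 gives $L\le F(L,B,B,1)\Lambda(L)\le F^*$. If there is no such $L$, the minimum is at most $B\le F^*$. Thus $U_\psi\le F^*$.

This proves attainability with $H$. By (3) and the growth condition on rates, replacing $H$ by $\kappa_M$ costs a factor polynomial in $|S|$. ∎

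**Corollary 2.** *For $\alpha,\beta,\lambda,\nu\ge0$, the rate $T_M^\alpha\kappa_M^\beta D^\lambda\Delta^{-\nu}$ is attainable if and only if $\nu\ge1$ and $\lambda+\alpha(1+\beta)\ge1$.*

*Proof.* Condition 1 says that $\nu\ge1$ and $\alpha+\beta+\lambda\ge1$. With $k=L^\xi$, condition 2 says that every $\xi\in[0,1]$ satisfies

$$\alpha+\lambda\xi\ge\xi\qquad\text{or}\qquad\alpha+(\beta+\lambda)\xi\ge1.\tag{9}$$

The case $\xi=1$ already implies $\alpha+\beta+\lambda\ge1$.

If $\alpha+\lambda\ge1$, then both (9) and $\lambda+\alpha(1+\beta)\ge1$ hold. Otherwise, the first alternative in (9) holds exactly for $\xi\le\xi_0:=\alpha/(1-\lambda)<1$. The second holds for all larger $\xi$ exactly when it holds at $\xi_0$, that is, when $\alpha(1+\beta)\ge1-\lambda$. ∎

**Remark 2.** In Proposition 2 the two actions coincide in state $2$. For bounds in terms of $H$, this tie can be removed. Replace one of these actions, in both MDPs, by an action with reward $0$ that leaves the state with probability $1/L$. The optimal policies become unique. The bias functions, the bounds on $T_M$, $D$ and $\Delta$, and the regret argument are unchanged.

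For bounds in terms of $\kappa_M$, ties are essential. Suppose the optimal policy is unique, and let $\pi'$ deviate from it only at $s$. Since $\phi\le2H$, we have $\Delta\le2H\mu_{\pi'}(s)$. So $\pi'$ reaches $s$ from any other state in mean time at most $2\kappa_M/\mu_{\pi'}(s)\le4H\kappa_M/\Delta$. Hence $D\le4H\kappa_M/\Delta$, and on such MDPs Theorem 1 with $\psi\equiv1$ gives a polynomial bound without $T_M$.

## 5 Conclusion and Open Questions

On unichain MDPs there is no single best logarithmic regret bound that holds at every time without prior knowledge. A smaller power of $T_M$ has to be paid for with a larger power of $\kappa_M$, along the curve $\alpha(1+\beta)=1$. More generally, a rate is attainable on all unichain MDPs as soon as it is attainable on those with two states and two actions.

The characterization leaves open the exact dependence on $|S|$ and $|A|$, and whether the factor $\log^4(2B_\psi/\Delta)$ can be removed. We also obtained the solution of (4) from a fixed point theorem. An efficient procedure with the same guarantee would be needed to make the method practical.

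## References

[1] P. Auer and R. Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. In *Proc. NIPS*, 2006.

[2] G. E. Cho and C. D. Meyer. Markov chain sensitivity measured by mean first passage times. *Linear Algebra Appl.*, 316:21–28, 2000.

[3] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[4] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

[5] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 22(1):222–255, 1997.

[6] A. Tewari and P. L. Bartlett. Optimistic linear programming gives logarithmic regret for irreducible MDPs. In *Proc. NIPS*, 2007.

[7] J. Ok, A. Proutiere, and D. Tranos. Exploration in structured reinforcement learning. In *Proc. NeurIPS*, 2018.

[8] R. Fruit, M. Pirotta, and A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. In *Proc. NeurIPS*, 2018.

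[9] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[10] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

[11] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *Proc. UAI*, 2009.

[12] R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *Proc. ICML*, 2018.

[13] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *Proc. NeurIPS*, 2019.

[14] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020. arXiv:1904.02291.
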